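\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\Cn}{\widehat{C}_n}
\newcommand{\tn}{\widehat{t}_n}
\newcommand{\Cgr}{C^{\mathrm{gr}}_\eta}
\newcommand{\toto}{\rightrightarrows}

\begin{document}

\begin{center}
  {\Large Short Proofs for Weakly Supervised Predictive Inference}

  \vspace{.3cm}
  Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
  Cauchois, Gupta, Ali, and Duchi show how to calibrate, from weak labels
  alone, a confidence set that contains a label compatible with the next
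  observation with prescribed probability. We prove their validity theorem
  by one count: among the examples that fail when held out, the smallest
  threshold covers no failure, so failures are few. The argument needs no
  quantile lemma, pooled threshold, or tie-breaking, and it applies to every
  threshold that covers enough calibration examples. We also replace the
  longest proof in their paper, on the size-optimality of greedy sets, by a
  pigeonhole argument and a supporting line. For their impossibility theorem
  we have no simpler proof, though we obtain its size bounds directly.
\end{abstract}

\section{Introduction}

Consider a search engine that must certify its rankings but learns only which
link each user prefers. Such feedback confines the true label $Y \in \Y$ of an
instance $X \in \X$ to a \emph{weak set} $W \subset \Y$, here the rankings that
begin with the chosen link. A confidence set mapping $\Cn$ built from
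$(X_i, W_i)_{i=1}^n$ may then aim for \emph{strong coverage},
\begin{equation}
  \label{eqn:strong}
  \P\left[Y_{n+1} \in \Cn(X_{n+1})\right] \ge 1 - \alpha,
\end{equation}
or only for \emph{weak coverage},
\begin{equation}
  \label{eqn:weak}
  \P\left[W_{n+1} \cap \Cn(X_{n+1}) \neq \emptyset\right] \ge 1 - \alpha.
\end{equation}
\citet{CauchoisGuAlDu24} prove that a distribution-free
guarantee~\eqref{eqn:strong} forces large sets (their Theorem~1). Their main
result, on which their methodology rests, is that a suitable threshold on any
score achieves~\eqref{eqn:weak} (their Theorem~2). They also show that greedy
sets are the smallest with conditional weak coverage when the weak sets have
independent labels or a tree structure (their Proposition~2).

We revisit the proofs with two questions in mind: (i) which property of the
threshold is responsible for validity, and (ii) why are the greedy sets
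optimal? Section~\ref{sec:coverage} answers question (i). All that matters is
that the threshold covers at least $(n+1)(1-\alpha)$ calibration examples, and
validity follows from this in five sentences. Section~\ref{sec:greedy} answers
question (ii) by treating the combinatorics and the randomization separately.
Neither argument invokes an outside result.

The gains differ in size. Existing validity proofs are already short; ours
removes their intermediate comparison of the threshold with the pooled
sample, and like them it relies on exchangeability. For greedy optimality, a
long construction on randomized sets disappears. We have not simplified the
impossibility theorem, which we include with its original argument for
completeness.

\subsection{Related Work}

Coverage proofs in conformal inference descend from \citet{VovkGaSh05}, and
\citet{AngelopoulosBaBa24} give a recent account. \citet{FischScJaBa21}
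calibrate the minimum score over a set of admissible labels, and
\citet{CauchoisGuAlDu24} likewise reduce~\eqref{eqn:weak} to an inequality for
the minimum score of the test example, to which they apply the quantile lemma
of \citet[Lemma~1]{TibshiraniBaCaRa19}. The usual proofs of that inequality
relate the calibration quantile to the order statistics of all $n+1$ scores,
or to the rank of the test score after breaking ties. The risk control proof
of \citet[Theorem~1]{AngelopoulosBaFiLeSc22} avoids scores, but introduces a
second threshold fitted to all $n+1$ examples, compares the two, and uses
right-continuity of the loss. We instead count held-out mistakes, a classical
device in learning theory~\cite{HausslerLiWa94}, in the nested-set formulation
of \citet{GuptaKuRa19}. Choosing an extreme offending index is also familiar
from proofs that permutation $p$-values are
valid~\cite[e.g.][]{Harrison12}; we make that choice among the held-out
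thresholds.

For tree-structured weak sets, the probability of meeting $W$ is a rooted
phylogenetic diversity. \citet{Steel05} and \citet{PardiGo05} prove that greedy
selection maximizes phylogenetic diversity at each cardinality, and
\citet{GrinbergLi26} study a wider class of diversity functions. The tree case
of Lemma~\ref{lem:greedy} is therefore known, and its scheme of an exchange
followed by induction is Steel's. We carry out the exchange on the weak sets
themselves, without building a tree, and show that it settles the randomized
problem of \citet{CauchoisGuAlDu24}.

\paragraph{Notation}
We write $[n] = \{1, \ldots, n\}$, and $C : \X \toto \Y$ for a map from $\X$ to
subsets of $\Y$. The level $\alpha$ lies in $(0,1)$, weak sets are nonempty,
and $U$ is uniform on $[0,1]$ and independent of the data. Thresholds and
coverage events are assumed measurable, and the relations $y \in W$ and
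$y \in \Cn(x)$ jointly measurable. Numbered results of~\cite{CauchoisGuAlDu24}
refer to the January 2022 preprint.

\section{Coverage from weakly labeled data}
\label{sec:coverage}

We first recall the obstruction to strong coverage, and then turn to the proof
of weak coverage. The two subsections are logically independent.

\subsection{The cost of strong coverage}

\begin{definition}
  A law $P$ of $(X, Y, W)$ is \emph{consistent} if $P(Y \in W) = 1$. A mapping
  $\Cn$, computed from $(X_i, W_i)_{i=1}^n$ and independent randomness, is
  \emph{strongly valid} if~\eqref{eqn:strong} holds for i.i.d.\ samples from
  every consistent law.
\end{definition}

Fix a consistent $P$, and set $p_n(x, y) = \P(y \in \Cn(x))$.

\begin{theorem}[\citet{CauchoisGuAlDu24}, Theorem 1]
  \label{thm:strong}
  If $\Cn$ is strongly valid, then
  \begin{equation*}
    \E\Big[\inf_{y \in W_{n+1}} p_n(X_{n+1}, y)\Big] \ge 1 - \alpha.
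  \end{equation*}
\end{theorem}

\noindent
The proof relabels each example by a least favorable point of its weak set.
As in the original, it presumes that this choice can be made measurably.
Appendix~\ref{sec:proof-strong} gives the argument and shows that an
approximate choice, always available for countable $\Y$ and in standard Borel
spaces, is enough.

For the resulting size bounds a uniformly random label suffices, so neither
$p_n$ nor a selection is needed. Counting and Lebesgue measure in the next
statement give Corollaries~1 and~3 of~\cite{CauchoisGuAlDu24}.

\begin{corollary}
  Let $\mu$ be a $\sigma$-finite measure on $\Y$ with $\mu(W) \ge L > 0$ almost
  surely. If $\Cn$ is strongly valid, then
  $\E[\mu(\Cn(X_{n+1}))] \ge L(1 - \alpha)$.
\end{corollary}
\begin{proof}
  Fix $\ell \in (0, L)$ and sets $B_m \uparrow \Y$ of finite measure. Let $V$
  be the first of the sets $W \cap B_m$ with measure at least $\ell$, and
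  redraw $Y$ from $\mu$ normalized on $V$. The new law is consistent and has
  the same $(X, W)$-marginal, so
  \begin{equation*}
    1 - \alpha
    \le \E\left[\frac{\mu(\Cn(X_{n+1}) \cap V_{n+1})}{\mu(V_{n+1})}\right]
    \le \frac{\E[\mu(\Cn(X_{n+1}))]}{\ell}.
  \end{equation*}
  Now let $\ell \uparrow L$.
\end{proof}

\subsection{Weak coverage by counting failures}

Let $s : \X \times \Y \to \R$ be a score function on arbitrary spaces. We treat
it as fixed; if it is random and independent of the data, condition on it.

\begin{definition}
  A threshold $t$ \emph{covers} an example $(x, w)$ if $s(x, y) \le t$ for some
  $y \in w$.
\end{definition}

\noindent
If $t$ covers an example, so does every larger threshold. For a mapping of
the form
\begin{equation}
  \label{eqn:level-set}
  \Cn(x) = \{y \in \Y \mid s(x, y) \le \tn\},
\end{equation}
the event in~\eqref{eqn:weak} says that $\tn$ covers $(X_{n+1}, W_{n+1})$.

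In the model of~\cite{CauchoisGuAlDu24}, the triples $(X_i, Y_i, \varphi_i)$
are i.i.d., where $\varphi_i$ is a random function on $\Y$, and
$W_i = \{y \mid \varphi_i(y) = \varphi_i(Y_i)\}$. Their Algorithm~1 returns the
set~\eqref{eqn:level-set} with $\tn$ the $(1 + n^{-1})(1 - \alpha)$-quantile of
the minimum scores, that is,
\begin{equation}
  \label{eqn:threshold}
  \tn = \text{the $k$th smallest of }
  \Big(\min_{y \in W_i} s(X_i, y)\Big)_{i \in [n]},
  \qquad k = \lceil (n+1)(1 - \alpha) \rceil.
\end{equation}
When $k = n+1$ the convention is $\tn = \infty$, and~\eqref{eqn:weak} is
trivial. Otherwise $\tn$ covers the $k$ examples with the smallest minima.
The following statement therefore contains their Theorem~2.

\begin{theorem}
  \label{thm:weak}
  Let $(X_i, W_i)_{i=1}^{n+1}$ be exchangeable. Compute $\tn$ from the first
  $n$ examples by any rule whose output always covers at least
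  $(n+1)(1-\alpha)$ of its inputs. Then the mapping~\eqref{eqn:level-set}
  satisfies
  \begin{equation*}
    \P\left[W_{n+1} \cap \Cn(X_{n+1}) \neq \emptyset\right] \ge 1 - \alpha.
  \end{equation*}
\end{theorem}
\begin{proof}
  For $i \in [n+1]$, let $t_i$ be the output of the rule when example $i$ is
  held out, and call $i$ a \emph{failure} if $t_i$ does not cover it. If there
  are failures, let $t$ be the smallest of their thresholds. Then $t$ covers
  no failure, because $t \le t_i$ for each failure $i$. But $t$ is an output
  of the rule and covers at least $(n+1)(1-\alpha)$ examples, so there are at
  most $(n+1)\alpha$ failures. By exchangeability all indices fail with the
  same probability, whence
  \begin{equation*}
    \P(n+1 \text{ is a failure})
    = \frac{\E[\text{number of failures}]}{n+1} \le \alpha. \qedhere
  \end{equation*}
\end{proof}

The rule need not be symmetric in its inputs: moving example $i$ to the end
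of the list preserves the joint law, which is all that the last step uses.

\paragraph{An aside: unattained minima.}
The proof never forms a minimum over a weak set, which is useful for infinite
$\Y$. One cannot simply replace the minima in~\eqref{eqn:threshold} by infima:
with $W = (0,1)$, $s(x,y) = |y|$, and $k \le n$, the result is
$\Cn(x) = \{0\}$, which never meets $W$. Any threshold strictly above the $k$th
smallest infimum covers $k$ examples, however, and Theorem~\ref{thm:weak}
applies to it unchanged.

\section{Optimality of greedy confidence sets}
\label{sec:greedy}

We turn to question (ii), treating deterministic sets first and randomized
ones second. Let $|\Y| = K < \infty$, fix $x$, and let $P$ denote the law of
$W$ given $X = x$. Define the coverage of a set and the gain from a label by
\begin{equation*}
  f(A) = P(W \cap A \neq \emptyset), \qquad
  \Delta(A, y) = f(A \cup \{y\}) - f(A) = P(y \in W,\ W \cap A = \emptyset).
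\end{equation*}
The greedy sets are $G_0 = \emptyset$ and $G_m = G_{m-1} \cup \{y_m\}$, where
$y_m \notin G_{m-1}$ is any label of largest gain $\Delta(G_{m-1}, y_m)$. Given
$\eta \in (0,1)$, let $j$ be the first index with $f(G_j) \ge \eta$.
Algorithm~2 of~\cite{CauchoisGuAlDu24} returns a random set
$\Cgr(U) \in \{G_{j-1}, G_j\}$, mixing the two so that
$\E[f(\Cgr(U))] = \eta$.

\begin{definition}
  The law $P$ is \emph{label-independent} if the events $\{y \in W\}$,
  $y \in \Y$, are independent. It is \emph{tree-structured} if any two sets in
  its support are nested or disjoint.
\end{definition}

\subsection{Sets of a fixed size}

Under either condition, no set covers more than the greedy set of its size.

\begin{lemma}
  \label{lem:greedy}
  If $P$ is label-independent or tree-structured, then $f(A) \le f(G_{|A|})$
  for all $A \subset \Y$.
\end{lemma}
\begin{proof}
  We induct on $|A|$, the empty set being trivial. Let $|A| = m+1$ and
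  $G = G_m$. For every $z \in A$, induction gives
  $f(A \setminus \{z\}) \le f(G)$, and the greedy choice gives
  $f(G \cup \{z\}) \le f(G_{m+1})$. It suffices to find $z \in A$ with
  $f(A) \le f(G \cup \{z\})$.

  Under label independence any $z \in A \setminus G$ works, as
  \begin{equation*}
    1 - f(A) = P(z \notin W)\big(1 - f(A \setminus \{z\})\big)
    \ge P(z \notin W)\big(1 - f(G)\big) = 1 - f(G \cup \{z\}).
  \end{equation*}

  Under tree structure, suppose that for each $z \in A$ some set $w_z$ in the
  support meets $G$ and has $w_z \cap A = \{z\}$. None of these $m+1$ sets
  contains another, so they are disjoint, and yet all meet the $m$-element set
  $G$, a contradiction. Hence for some $z \in A$, the event
  $W \cap A = \{z\}$ almost surely implies $W \cap G = \emptyset$, and
  \begin{equation*}
    f(A) = f(A \setminus \{z\}) + P(W \cap A = \{z\})
    \le f(G) + \Delta(G, z) = f(G \cup \{z\}). \qedhere
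  \end{equation*}
\end{proof}

\subsection{From fixed sizes to randomized sets}

The sequence $f(G_m)$ is concave, so a supporting line turns
Lemma~\ref{lem:greedy} into an affine bound that we may average.

\begin{proposition}[\citet{CauchoisGuAlDu24}, Proposition 2]
  Let $P$ be label-independent or tree-structured, and let $\eta \in (0,1)$.
  Every $C : [0,1] \toto \Y$ with $\P(W \cap C(U) \neq \emptyset) \ge \eta$
  satisfies $\E|C(U)| \ge \E|\Cgr(U)|$.
\end{proposition}
\begin{proof}
  The gains $g_m = f(G_m) - f(G_{m-1})$ are nonincreasing, since
  $g_{m+1} = \Delta(G_m, y_{m+1}) \le \Delta(G_{m-1}, y_{m+1}) \le g_m$.
  With Lemma~\ref{lem:greedy}, this yields
  \begin{equation*}
    f(A) \le f(G_{|A|}) \le f(G_j) + g_j(|A| - j)
    \quad \text{for all } A \subset \Y,
  \end{equation*}
  with equality throughout at $A = G_{j-1}$ and $A = G_j$. Averaging at
  $A = C(U)$ and at $A = \Cgr(U)$ and subtracting, we get
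  \begin{equation*}
    0 \le \E[f(C(U))] - \eta \le g_j\big(\E|C(U)| - \E|\Cgr(U)|\big).
  \end{equation*}
  Finally, $g_j > 0$ because $f(G_{j-1}) < \eta \le f(G_j)$.
\end{proof}

The original proof inducts on the label space, repeatedly moving inclusion
probability from $y_K$ to a label chosen through lowest common ancestors. It
uses the inequality $P(W = \{y\}) \ge P(W = \{y_K\})$, on the ground that $y_K$
is selected last. That step also requires the structural assumption: in
Example~1 of~\cite{CauchoisGuAlDu24} the greedy order is $1, 2, 3$, while
$P(W = \{1\}) = 0.1 < 0.15 = P(W = \{3\})$. Since
$P(W = \{y\}) = 1 - f(\Y \setminus \{y\})$, the case $|A| = K - 1$ of
Lemma~\ref{lem:greedy} supplies it.

\section{Discussion}

Weak validity depends on three facts: larger thresholds cover more examples,
the chosen threshold covers most of its calibration sample, and the examples
are exchangeable. The quantile~\eqref{eqn:threshold} is the smallest threshold
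with the second property, which makes it the efficient choice, but its
minimality plays no part in the proof. For size-optimality, the structure of
the weak sets enters only through Lemma~\ref{lem:greedy}. Any other family of
laws for which greedy sets are best at each cardinality thus inherits the
randomized guarantee.

\appendix

\section{Proof of Theorem~\ref{thm:strong}}
\label{sec:proof-strong}

The argument is that of \citet{CauchoisGuAlDu24}, with an approximate
minimizer in place of an exact one. Write
$q(x, w) = \inf_{y \in w} p_n(x, y)$. Given $\epsilon > 0$, choose measurably
$a(x, w) \in w$ with $p_n(x, a(x, w)) \le q(x, w) + \epsilon$. The law of
$(X, a(X, W), W)$ is consistent, and this relabeling leaves $\Cn$ unchanged.
As $\Cn$ is independent of $(X, W) = (X_{n+1}, W_{n+1})$, strong validity gives
\begin{equation*}
  1 - \alpha \le \P\big(a(X, W) \in \Cn(X)\big)
  = \E[p_n(X, a(X, W))] \le \E[q(X, W)] + \epsilon,
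\end{equation*}
and we let $\epsilon \downarrow 0$.

It remains to say when $a$ exists. A measurable exact minimizer, which the
original proof takes for granted, will do. For countable $\Y$, take the first
suitable label in a fixed enumeration. If $\Y$ and the space $\mathcal{Z}$ of
pairs $z = (x, w)$ are standard Borel, use the following selection
theorem~\cite[Propositions~7.47 and~7.50]{BertsekasSh78}. Let
$D \subset \mathcal{Z} \times \Y$ be Borel with nonempty sections $D_z$, and
let $h : D \to [0,1]$ be Borel. Then $h^\star(z) = \inf_{y \in D_z} h(z, y)$ is
universally measurable, and for each $\epsilon > 0$ there is a universally
measurable $a$ with $a(z) \in D_z$ and $h(z, a(z)) \le h^\star(z) + \epsilon$
for all $z$. We apply this with $D = \{((x, w), y) \mid y \in w\}$ and
$h((x, w), y) = p_n(x, y)$, taking expectations under the completed law of
$(X, W)$. \qed

\end{document}
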